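\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amssymb,amsmath,amsthm,hyperref}
\hypersetup{colorlinks=true}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\on}{\textit{on}}
\newcommand{\off}{\textit{off}}
\newcommand{\F}{\mathcal F}
\newcommand{\E}{\mathrm{E}}
\newcommand{\cost}{\texttt{cost}}
\newcommand{\trunc}[1]{\left\langle #1\right\rangle}

\begin{document}

\title{Tight Worst-Case Bounds for Advertising\\ to No-Regret Learners in Covering Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Balcan, Krehbiel, Piliouras and Shin showed that a central authority can lead a covering game to a cheap equilibrium by broadcasting advice that a random constant fraction of the agents temporarily follow. In their public service advertising model, the other agents settle on a pure Nash equilibrium during the campaign. We determine how far such guarantees extend to agents who only have no regret, and who may therefore settle on any correlated equilibrium.

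Suppose that sets have size at most a constant $k\ge4$ and that costs and weights lie between positive constants. We construct $n$-agent games in which \emph{every} advertising strategy leaves expected cost $\Omega(OPT^{k-2})=\Omega(n)$ under worst-case no-regret play. The loss outlasts the campaign: for a suitable order of best responses, the final pure Nash equilibrium is as expensive. In the same games, a simple advertisement gives expected cost $O(OPT)$ if the agents randomize independently.

We also prove a matching upper bound. For every constant $k\ge2$, advice of cost $C$ leads to expected cost $O(C^{\max\{k/2,\,k-2\}})$, however much the sets overlap. For $k=3$, the exponent $3/2$ is attained during the campaign when the unique optimum is advertised. Finally, with bounded costs and arbitrary weights, we extend the bound $O(\Delta_2C^2)$ of Balcan et al.\ to no-regret play, where $\Delta_2$ is the largest number of sets shared by two agents. There we show that no choice of advice improves on this bound for the worst-case cost during the campaign.
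\end{abstract}

\section{Introduction}
Many bounds on the cost of pure Nash equilibria remain true when agents merely learn well enough to have no regret. Such extensions matter because they do not require play to converge. In this paper we ask whether the benefits of advertising in covering games, established by Balcan, Krehbiel, Piliouras and Shin \cite{BKPS,BKPS14}, extend in the same way. The answer is governed by the size of the sets.

\paragraph{Problem.} We are given $n$ elements with costs and a family of weighted sets, each with at most $k$ elements. We would like to select cheap elements so that little weight lies on sets with no selected element. For constant $k$ and bounded costs and weights, a constant-factor approximation is easy to compute centrally. The difficulty is to have it adopted.

\paragraph{Game.} Every element is an agent who decides whether to be \on\ or \off. An \on\ agent pays her own cost. An \off\ agent pays the weight of each of her sets in which nobody is \on. We write $OPT$ for the least possible total payment.

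\paragraph{Social and engineering applications.} The motivating examples in \cite{BKPS} are counties that decide whether to open a shelter and sensors that decide whether to stay awake. Neither population needs to stand still. Some sensors may take turns sleeping, while simpler ones keep the action that is best on average. A county may keep a rarely used shelter open because it is badly needed on a few nights. No agent in such a system regrets her behavior, and yet the system may never be at a Nash equilibrium.

\paragraph{Equilibrium quality and dynamics models.} Equilibria of covering games can cost $\Omega(n)\cdot OPT$. In the public service advertising (PSA) model of Balcan, Blum and Mansour \cite{BBM09}, an authority counters this by broadcasting a joint action $s^{ad}$. Each agent follows it independently with probability $\alpha$, and the others reach a pure Nash equilibrium. The campaign then ends and everybody best responds.

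Let $\Delta_2$ be the largest number of sets that contain two given agents. For constant $\alpha$ and $k$, and bounded costs and weights, it is shown in \cite{BKPS} that the final expected cost is $O(\cost(s^{ad}))$ if $k=2$ and $O(\Delta_2\cdot\cost(s^{ad})^2)$ in general. A carefully chosen $s^{ad}$ gives $O(\Delta_2\log n)\cdot OPT$ with high probability.

We change one assumption. The agents who miss the advice may reach any outcome of no-regret learning, that is, any correlated equilibrium. We call this the \emph{PSA model with learning}.

An example with $k=4$ shows what can go wrong. Take two layers of $m$ \emph{hubs} and $\Theta(m^2)$ \emph{pool} agents. Any two hubs of one layer form a set with each pool agent, so it is expensive to have two \off\ hubs in a layer. For hubs $u,v$ in different layers, add a \emph{reserve} agent $r_{uv}$ and the sets $\{u,v,r_{uv},y\}$ for all pool agents $y$. Turning all hubs \on\ costs $O(m)$. Now let the pair of \off\ hubs rotate. Agent $r_{uv}$ is needed only a $1/m^2$ fraction of the time, but she then covers $\Theta(m^2)$ sets alone, so she does not regret staying \on. The total cost is $\Theta(m^2)$. The authority could stop the rotation by holding some hubs \off. However, it can safely give that advice to only one hub per layer, and with constant probability these hubs miss it.

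\paragraph{Our results.} Throughout, $k$ and $\alpha\in(0,1)$ are constants. Upper bounds hold for all correlated equilibria and all orders of best responses. Lower bounds hold for some choice of these, so they concern no-regret play as a class and not one particular learning algorithm. When costs and weights lie between positive constants, we show the following for the PSA model with learning.

\begin{itemize}
\item[R1.] For each $k\ge4$ there are games in which, for \emph{every} $s^{ad}$,
\[
\text{the final pure Nash equilibrium has expected cost }\Omega(OPT^{k-2})=\Omega(n).
\]
In the same games, a simple $s^{ad}$ gives expected cost $O(OPT)$ whenever play during the campaign is a pure or mixed Nash equilibrium (Theorem~\ref{thm:lower}).

\item[R2.] For each $k\ge2$, in every game and for every $s^{ad}$,
\[
\text{the expected cost during and after the campaign is }O\big(\cost(s^{ad})^{\max\{k/2,\,k-2\}}\big),
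\]
with no dependence on $\Delta_2$ (Theorem~\ref{thm:upper}). So for $k\ge4$, the best approximation ratio that advertising can guarantee is $\Theta(n^{1-1/(k-2)})$.

\item[R3.] For $k=3$, advertising the unique optimum can leave expected cost $\Omega(OPT^{3/2})$ during the campaign (Theorem~\ref{thm:three}). Thus, for the cost during the campaign, the exponent in R2 is optimal for every $k$.
\end{itemize}

With bounded costs and arbitrary weights, we prove that the bound $O(\Delta_2\cdot\cost(s^{ad})^2)$ of \cite{BKPS} survives learning. For each $k\ge3$ we also give games with large weights in which every advice leaves expected cost $\Omega(\Delta_2\cdot OPT^2)$ during the campaign (Theorem~\ref{thm:weights}). All of these lower bounds use correlated play, and none is claimed for the original PSA model.

\paragraph{Related work.} The closest work is \cite{BKPS} and its journal version \cite{BKPS14}. From it we take the game, the splitting of agents according to their advice, and the argument for Lemma~\ref{lem:uncovered}. That work also treats the learn-then-decide model of \cite{BBM13}. There, learning refers to the choice between the advice and a myopic best response, which is a different question from ours.

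Blum, Hajiaghayi, Ligett and Roth \cite{BHLR} introduced the worst-case cost of no-regret play as the price of total anarchy. Roughgarden \cite{Rou} showed that every Price of Anarchy bound proved by smoothness extends to it. The gap between the worst correlated equilibrium and the worst Nash equilibrium is studied in \cite{BEMR} as the price of mediation. Result R1 shows that in covering games with advertising this gap can be polynomial, whatever the advice. Particular learning algorithms can behave much better than the worst case \cite{KPT}. An authority with more power can also steer no-regret learners by paying them \cite{Zhang}, or redesign the payoffs of a covering game \cite{PVV}.

Our upper bound uses an idea of Lovett, Wu and Zhang \cite{LWZ}: after a mild random restriction, few rules of a bounded-width decision list remain useful. We reprove the monotone case that we need. We then connect it to the equilibrium constraints by ordering the sets at random according to their weights.

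\section{Preliminaries}
\subsection{Background on General Games}
Each agent $i\in[n]$ has a finite action set and a cost function $\cost_i$ on joint actions, which we also call states. The social cost is $\cost(s)=\sum_i\cost_i(s)$, and $OPT=\min_s\cost(s)$. In \emph{best response dynamics}, an arbitrary agent who can strictly lower her cost moves to a best action. A state in which nobody can do so is a \emph{pure Nash equilibrium}.

A distribution $\mu$ on states is a \emph{coarse correlated equilibrium} if
\[
\E_\mu[\cost_i(s)]\le \E_\mu[\cost_i(a,s_{-i})]\qquad\text{for every agent $i$ and action $a$.}
\]
With two actions per agent this is the same as a \emph{correlated equilibrium}, and we use the shorter name. If $\mu$ is also a product distribution, it is a \emph{mixed Nash equilibrium}.

When all agents have vanishing average regret, every limit point of the empirical distribution of play is a correlated equilibrium. The converse is also standard (see, e.g., \cite{MP}), and it is immediate for an equilibrium that is uniform on a finite list of states, as ours will be. The agents cycle through the list, which keeps their total regret bounded. Each agent switches to an ordinary no-regret algorithm if her regret ever exceeds that bound.

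\subsection{Covering Game}
A covering game has a nonempty family $\F$ of distinct nonempty subsets of $[n]$, costs $c_i>0$ and weights $w_\sigma>0$. The largest set size is $F_{\max}$. We write $c(\cdot)$ and $w(\cdot)$ for total costs and weights, and $c_{\max},w_{\min},w_{\max}$ for the extreme values. A set is \emph{uncovered} if all its members are \off, and $\F^u(s)$ is the family of uncovered sets. Define the \emph{demand} on agent $i$ by
\[
D_i(s)=w\big(\{\sigma\in\F:\ i\in\sigma\text{ and all of }\sigma\setminus\{i\}\text{ is \off}\}\big).
\]
It does not depend on $s_i$. Agent $i$ pays $c_i$ if she is \on\ and $D_i(s)$ if she is \off. Her two correlated equilibrium constraints therefore read
\begin{align}
\E_\mu[D_i\cdot\mathbf 1\{s_i=\off\}]&\le c_i\cdot\mu(s_i=\off),\label{eq:off}\\
\E_\mu[D_i\cdot\mathbf 1\{s_i=\on\}]&\ge c_i\cdot\mu(s_i=\on).\label{eq:on}
\end{align}

\paragraph{Best response convergence.} Let $\mathrm{ON}(s)$ be the set of \on\ agents. Every best response move lowers the potential $\Phi(s)=c(\mathrm{ON}(s))+w(\F^u(s))$, so the dynamics terminate. This is also true when some agents are held fixed. Moreover,
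\begin{equation}\label{eq:phi}
\Phi(s)\le\cost(s)\le F_{\max}\cdot\Phi(s).
\end{equation}

\paragraph{Optimization and equilibrium quality.} We call a family of games \emph{bounded} if all its costs and weights lie between two positive constants. Hidden constants may depend on these bounds, on $\alpha$ and on the bound $k$ for $F_{\max}$. By \cite[Lemma~1]{BKPS}, a state of cost at most $F_{\max}\lceil c_{\max}/w_{\min}\rceil\cdot OPT$ can be found in polynomial time. At the other extreme, a pure Nash equilibrium costs at most $c_{\max}n$, since each agent has the option of being \on.

\section{Public Service Advertising with Learning}
The model has two phases.
\begin{itemize}
\item[{\bf 1:}] The authority advertises a state $s^{ad}$. Each agent is \emph{receptive} independently with probability $\alpha$, and receptive agents play their advice. The others reach a correlated equilibrium $\mu$ of the game among themselves, so \eqref{eq:off} and \eqref{eq:on} hold for every non-receptive $i$. The campaign stops at a random round, in a state $s'$ drawn from $\mu$.
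\item[{\bf 2:}] Starting from $s'$, all agents follow best response dynamics up to a pure Nash equilibrium $s''$.
\end{itemize}
An \emph{execution} specifies $\mu$ for each set of receptive agents, together with the order of moves in Phase~2. The original PSA model is the case in which $\mu$ is always a point mass. We write $\E_\mu$ for expectation with the receptive agents fixed, and $\E$ for expectation over all the randomness. Note that $\E[\cost(s')]$ is the expected cost per round of the campaign, and that
\begin{equation}\label{eq:phase2}
\cost(s'')/F_{\max}\ \le\ \Phi(s'')\ \le\ \Phi(s')\ \le\ \cost(s').
\end{equation}

\subsection{Effect of Advertising under Learning}
Our main result is a lower bound that holds for all advice, including advice that is itself expensive.

\begin{theorem}\label{thm:lower}
Fix $k\ge4$ and $\alpha\in(0,1)$. There are a constant $\delta>0$ and a bounded family of games with $F_{\max}=k$, $n\to\infty$ and $OPT=\Theta(n^{1/(k-2)})$ that have the following properties.
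\begin{itemize}
\item[(i)] For every $s^{ad}$ there is an execution in which, with probability at least $\delta$, both $\cost(s')$ and $\cost(s'')$ are at least $\delta n$.
\item[(ii)] There is an $s^{ad}$ for which $\E[\cost(s')]$ and $\E[\cost(s'')]$ are $O(OPT)$ in every execution whose distributions $\mu$ are mixed Nash equilibria.
\end{itemize}
\end{theorem}

\begin{theorem}\label{thm:upper}
Fix $k\ge2$ and $\alpha\in(0,1)$. In bounded games with $F_{\max}\le k$, for every $s^{ad}$ and every execution, both $\E[\cost(s')]$ and $\E[\cost(s'')]$ are at most
\[
\begin{cases}
O(1)\cdot\cost(s^{ad})&\text{if }k=2,\\
O(1)\cdot\cost(s^{ad})^{3/2}&\text{if }k=3,\\
O(1)\cdot\cost(s^{ad})^{k-2}&\text{if }k\ge4.
\end{cases}
\]
\end{theorem}

The fractional exponent in the middle case is necessary.

\begin{theorem}\label{thm:three}
Fix $\alpha\in(0,1)$. There is a bounded family of games with $F_{\max}=3$ and $OPT\to\infty$, each with a unique optimal state, such that advertising this state gives $\E[\cost(s')]=\Omega(OPT^{3/2})$ in some execution.
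\end{theorem}

\paragraph{Effective advertising.} The first two theorems determine what the best advice can achieve for $k\ge4$.

\begin{corollary}\label{cor:ratio}
Fix $k\ge4$ and $\alpha\in(0,1)$, and consider bounded games with $F_{\max}\le k$.
\begin{itemize}
\item[(i)] A polynomial-time algorithm finds an $s^{ad}$ with $\E[\cost(s'')]=O(n^{1-1/(k-2)})\cdot OPT$ in every execution. On some bounded family, no advice guarantees a ratio of smaller order.
\item[(ii)] On some bounded family, every $s^{ad}$ has an execution in which, with probability at least $1-1/n$,
\[
\cost(s'')=\Omega\big((n/\log n)^{1-1/(k-2)}\big)\cdot OPT.
\]
\end{itemize}
\end{corollary}
\begin{proof}
Advertise a state of cost $O(OPT)$. By Theorem~\ref{thm:upper}, $\E[\cost(s'')]=O(\min\{n,OPT^{k-2}\})$. The minimum is at most $n^{1-1/(k-2)}\cdot OPT$. Theorem~\ref{thm:lower} gives the matching lower bound.

For (ii), take $t=\lceil16\delta^{-1}\ln n_0\rceil$ disjoint copies of an $n_0$-agent game from Theorem~\ref{thm:lower}, and run their executions independently. By the Chernoff bound, at least $\delta t/2$ copies end at cost at least $\delta n_0$, except with probability $e^{-\delta t/8}\le n_0^{-2}\le1/n$. The optimum is $\Theta(t\,n_0^{1/(k-2)})$, and $n_0=\Theta(n/\log n)$.
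\end{proof}

Since $\Delta_2\le n^{k-2}$, it follows that under learning no advice guarantees cost $\Delta_2^{o(1)}(\log n)^{O(1)}\cdot OPT$. Any analogue of the $O(\Delta_2\log n)$ guarantee of \cite{BKPS} must keep a polynomial dependence on $\Delta_2$.

\subsection*{Proof of Theorem \ref{thm:lower}}
In the example of the introduction, the idle reserve agents would simply turn \off\ in Phase~2. We add two further groups of hubs, through which each reserve agent that turns \off\ can cause a pool agent to turn \on. Once the whole pool is \on, it can be locked in place.

\paragraph{The game.} Put $j=k-2\ge2$ and $p=1-\alpha$. Let $m$ be a large even integer, and set
\[
N=m^j,\qquad M=\left\lfloor\tfrac14\,(p^2/2)^{j+1}N\right\rfloor .
\]
Elements of $[m]^j$ are called \emph{addresses}. Fix a set $B$ of $M$ addresses whose first coordinates are at most $m/2$. There are three kinds of agents.
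\begin{itemize}
\item \emph{Hubs} have cost $3$. They form three banks $U,V,W$. Each bank has $j$ layers, and each layer has $m$ hubs indexed by $[m]$. For an address $a$, the set $U(a)$ consists of hub $a_t$ of layer $t$ of $U$, for $t=1,\dots,j$. The sets $V(a)$ and $W(a)$ are defined likewise.
\item \emph{Reserve agents} $r_a$, for $a\in[m]^j$, have cost $4j+5$.
\item \emph{Pool agents} $y_b$, for $b\in B$, have cost $1$.
\end{itemize}
Let $\omega$ be a constant with $\omega pM/(2N)>4j+5$ for all large $m$. The sets are as follows.
\begin{center}
\begin{tabular}{cllc}
Type&Set&Range&Weight\\\hline
A&$\{h,h',y\}$&distinct hubs $h,h'$ of one layer, pool agents $y$&$2$\\
B&$U(a)\cup\{r_a,y\}$&addresses $a$, pool agents $y$&$\omega$\\
C&$V(a)\cup\{r_a\}$ and $V(a)\cup\{r_a,h\}$&addresses $a$, hubs $h\in W$&$4$\\
D&$W(b)\cup\{y_b\}$&addresses $b\in B$&$2$
\end{tabular}
\end{center}
These games are bounded, with $F_{\max}=k$ and $n=3jm+N+M=\Theta(m^j)$. The state in which exactly the hubs are \on\ costs $9jm$. If some layer has two \off\ hubs, then every pool agent pays at least $1$, so the cost is at least $M\ge9jm$. Every other state costs at least $9j(m-1)$. Hence $OPT=\Theta(m)=\Theta(n^{1/j})$.

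\begin{lemma}\label{lem:trap}
From any state in which the whole pool is \on, some sequence of best responses reaches a pure Nash equilibrium in which the whole pool is \on.
\end{lemma}
\begin{proof}
Every set containing a hub of $U$ also contains a pool agent. So the hubs of $U$ have demand $0$, and we let those that are \on\ turn \off. From then on, the sets of type A give each pool agent demand at least $2$. Neither a pool agent nor a hub of $U$ can be the first of these agents to move again. Continue the dynamics in any order.
\end{proof}

\paragraph{Part (i).} Call an address $a$ \emph{live} if all agents in $U(a)\cup V(a)\cup\{r_a\}$ are non-receptive. The following routine fact is proved in Appendix~\ref{app}.

\begin{proposition}\label{prop:typical}
With probability $1-o(1)$, the following event $\mathcal E$ occurs.
\begin{itemize}
\item[(a)] At least $pM/2$ pool agents are non-receptive.
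\item[(b)] For some address $b^0\notin B$, all hubs of $W(b^0)$ are non-receptive.
\item[(c)] There are at least $4M$ live addresses. They can be listed without repetition as $a^0,a^1,\dots$ so that consecutive addresses differ in exactly one coordinate.
\end{itemize}
\end{proposition}

Fix any $s^{ad}$. Call a hub \emph{pinned} if it is receptive and advised to be \off. If $d\ge1$ hubs of a layer are advised to be \off, then exactly one is pinned with probability $d\alpha(1-\alpha)^{d-1}$. This equals $\alpha$ for $d=1$, and it is at most $(1-1/d)^{d-1}\le1/2$ for $d\ge2$. The layers are independent. So with probability at least
\begin{equation}\label{eq:prob}
\min\{p,1/2\}^{3j}-o(1),
\end{equation}
the event $\mathcal E$ occurs and no layer has exactly one pinned hub. We define the execution for such outcomes, and let it be arbitrary for the rest.

First suppose that some layer has at least two pinned hubs. Let $\mu$ be any pure Nash equilibrium of the non-receptive agents. In $s'$, every pool agent has demand at least $2$. In Phase~2 we let the \off\ pool agents turn \on\ one at a time, and then apply Lemma~\ref{lem:trap}.

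Now suppose that no hub is pinned. Let $\mu$ be the following distribution. Choose a live address $a^*$ uniformly at random. The hubs in $U(a^*)\cup V(a^0)\cup W(b^0)$ are \off, and all other hubs are \on. A non-receptive reserve agent is \on\ exactly when her address is live. Non-receptive pool agents are \off. Receptive reserve and pool agents play their advice. Receptive hubs do so too, since they are all \on\ and none is pinned.

\begin{lemma}\label{lem:ce}
The distribution $\mu$ is a correlated equilibrium of the non-receptive agents.
\end{lemma}
\begin{proof}
In every state of $\mu$, all sets are covered. For type A, each layer has only one \off\ hub. For types B and C, the agents $r_{a^*}$ and $r_{a^0}$ are \on. For type D, we have $b^0\notin B$. So every \off\ agent has demand $0$, which gives \eqref{eq:off}.

An \on\ hub shares its layer with an \off\ hub, and at least $pM/2$ pool agents are \off. Its demand is therefore at least $pM>3$. The only other non-receptive agents that are ever \on\ are the $r_a$ with $a$ live, and they are always \on. We have $a^*=a$ with probability at least $1/N$, and in that case $r_a$ has demand at least $\omega pM/2$. Her expected demand thus exceeds $4j+5$. This gives \eqref{eq:on}.
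\end{proof}

This equilibrium needs only a common clock in bank $U$. Every non-receptive hub plays a strict best response in every round. Every other non-receptive agent keeps one action, which is strictly best on average.

\begin{lemma}\label{lem:pump}
If $a^*\notin\{a^0,\dots,a^M\}$, then some sequence of best responses from $s'$ turns the whole pool \on.
\end{lemma}
\begin{proof}
List $B$ as $b^1,\dots,b^M$. For $t=0,\dots,M$ we reach a state in which
\begin{itemize}
\item the \off\ hubs are exactly those of $U(a^*)\cup V(a^t)\cup W(b^t)$, and
\item the agents $r_{a^t},\dots,r_{a^M}$ and $y_{b^1},\dots,y_{b^t}$ are \on.
\end{itemize}
The state $s'$ serves for $t=0$. To pass from $t<M$ to $t+1$, make the following moves.
\begin{enumerate}
\item Agent $r_{a^t}$ turns \off. Her sets of type B contain an \on\ hub, because $a^t\ne a^*$. Exactly $j+1$ of her sets of type C have all other members \off. So her demand is $4j+4<4j+5$.
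\item Each hub $h\in W(b^t)$ turns \on. Its demand is at least $4>3$, from the set $V(a^t)\cup\{r_{a^t},h\}$.
\item The single hub of $V(a^t)\setminus V(a^{t+1})$ turns \on. Its demand is at least $4$, from the set $V(a^t)\cup\{r_{a^t}\}$.
\item The single hub of $V(a^{t+1})\setminus V(a^t)$ turns \off. The rest of its layer is \on. Each of its sets of type C contains either another \on\ hub of $V$ or the \on\ agent $r_{a^{t+1}}$. So its demand is $0$.
\item The hubs of $W(b^{t+1})$ turn \off\ one at a time. When such a hub moves, the rest of its layer is \on, and each set of type C contains an \on\ hub of $V$ or the agent $r_{a^{t+1}}$. Each other layer of $W$ has at most one \off\ hub, so at most one set of type D contributes. The demand is at most $2<3$.
\item If $y_{b^{t+1}}$ is \off, she turns \on. Her set of type D gives her demand at least $2>1$.
\end{enumerate}
Every move is a strict improvement, and the resulting state has the required form. At $t=M$ the whole pool is \on.
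\end{proof}

The hypothesis of Lemma~\ref{lem:pump} holds with probability at least $1-(M+1)/(4M)\ge1/2$, and we then apply Lemma~\ref{lem:trap}. Combining the two cases, the whole pool is \on\ in $s''$ with probability at least half of \eqref{eq:prob}. When this happens, $\Phi(s'')\ge M$. By \eqref{eq:phi} and \eqref{eq:phase2}, both $\cost(s')$ and $\cost(s'')$ are then at least $M=\Omega(n)$. This proves (i).

\paragraph{Part (ii).} Advise the hubs to be \on\ and everybody else to be \off. Except with probability $e^{-\Omega(M)}$, at least $\alpha M/2$ pool agents are receptive. Every state has cost polynomial in $m$, so we may assume this event. Let $\mu$ be a mixed Nash equilibrium in which hub $h$ is \off\ with probability $q_h$, and put $q(X)=\prod_{h\in X}q_h$. Every set contains a hub, and receptive hubs are \on. By \eqref{eq:off},
\begin{equation}\label{eq:mixed}
\E_\mu[w(\F^u)]\le9jm.
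\end{equation}
It suffices to show that only $O(1)$ agents other than hubs are \on\ with positive probability. By independence and \eqref{eq:on}, each such agent $i$ has $\E_\mu[D_i]\ge c_i$.

Define the \emph{mass} of a layer to be the sum of its $q_h$. If $q_h>0$, then $\E_\mu[D_h]\le3$. The sets of type A then give $\alpha M\sum_{h'}q_{h'}\le3$, where $h'$ ranges over the rest of the layer. Hence a layer either has at most one hub with $q_h>0$ or has mass at most $6/(\alpha M)$. In particular, every mass is at most $1$.

A reserve agent has $\E_\mu[D_{r_a}]\le\omega M\,q(U(a))+4+4j$. So she can be \on\ only if $q(U(a))\ge1/(\omega M)$. The sum $\sum_aq(U(a))$ is the product of the masses in $U$. It either has at most one nonzero term or is at most $6/(\alpha M)$. Thus at most $1+6\omega/\alpha$ reserve agents can be \on.

A pool agent has $\E_\mu[D_{y_b}]=D^*+2q(W(b))$, where the contribution $D^*$ of types A and B is the same for all $b$. No set contains two pool agents, so the receptive ones account for expected uncovered weight at least $\alpha MD^*/2$. By \eqref{eq:mixed}, $D^*=O(m/M)$, which is at most $1/2$ for large $m$. So $y_b$ can be \on\ only if $q(W(b))\ge1/4$, and there are at most four such $b$.

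Therefore $\E_\mu[\Phi(s')]=O(m)=O(OPT)$, and (ii) follows from \eqref{eq:phi} and \eqref{eq:phase2}. \qed

\subsection*{Proof of Theorem \ref{thm:upper}}
By \eqref{eq:phi} and \eqref{eq:phase2}, it suffices to bound $\E[\Phi(s')]$. Let $L$ and $R$ be the agents advised to be \on\ and \off, and let $Z$ be the receptive part of $R$. Put $C=\cost(s^{ad})$ and $\ell=|L|$. Then $\ell=O(C)$ and $C=\Omega(1)$.

The \emph{trace} of a set $\sigma$ is $\sigma\cap L$. Let $\F_A$ be the family of sets with trace $A$, and let $u_A(s)$ be the weight of its uncovered sets. For $r\in R$, let $P_{r,A}(s)$ be the weight of the sets in $\F_A$ whose only \on\ member is $r$. We will show that each trace keeps only $O(1)$ agents of $R$ \on\ in expectation, and that the traces of size $k-1$ together keep fewer than this would suggest.

\begin{lemma}\label{lem:uncovered}
We have $\sum_{A\ne\emptyset}\E_\mu[u_A]\le c(L)$, and $\E_\mu[u_A]\le c_{\max}$ for each $A\ne\emptyset$.
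\end{lemma}
\begin{proof}
Let $i\in L$. The expected weight of the uncovered sets containing $i$ is $0$ if $i$ is receptive. Otherwise it is at most $c_i$, by \eqref{eq:off}. Both claims follow.
\end{proof}

For $x\ge0$ write $\trunc{x}=\min\{c_{\max},x\}$. This function is subadditive. For $r\in R$ we have $D_r\cdot\mathbf 1\{s_r=\on\}=\sum_AP_{r,A}$. Hence
\[
c_r\cdot\mu(s_r=\on)\le\Big\langle\sum_A\E_\mu[P_{r,A}]\Big\rangle,
\]
by \eqref{eq:on} if $r\notin Z$ and trivially if $r\in Z$. Also $u_\emptyset+\sum_rP_{r,\emptyset}\le w(\F_\emptyset)$ in every state, and $c(L)+w(\F_\emptyset)\le C$. Together with Lemma~\ref{lem:uncovered}, these facts give
\begin{equation}\label{eq:master}
\E_\mu[\Phi]\le2C+\sum_{r\in R}\Big\langle\sum_{1\le|A|\le k-1}\E_\mu[P_{r,A}]\Big\rangle .
\end{equation}
We apply Lemma~\ref{lem:trace} below to the $O(\ell^{k-2})$ traces of size between $1$ and $k-2$, and Lemma~\ref{lem:top} to those of size $k-1$. This yields $\E[\Phi(s')]=O(C+\ell^{k-2}+\ell^{k/2})$, which is the theorem.

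\begin{lemma}\label{lem:trace}
For arbitrary positive costs and weights, and every nonempty trace $A$,
\[
\E\Big[\sum_{r\in R}\trunc{\E_\mu[P_{r,A}]}\Big]\le2c_{\max}\,k\,\alpha^{-k}.
\]
\end{lemma}
\begin{proof}
Let $H=\{\sigma\setminus A:\sigma\in\F_A\}$, with the inherited weights. Given a linear order of $H$ and a set $Y\subseteq R$, let $\mathrm{first}(Y)$ be the earliest member of $H$ contained in $Y$, if there is one. Following \cite{LWZ}, call $e\in H$ \emph{useful} if $\mathrm{first}(Z\cup e)=e$. The set $Z\cup e$ is distributed as $Z$ conditioned on $e\subseteq Z$. So for each fixed order,
\[
\sum_{e\in H}\Pr_Z[e\text{ is useful}]=\sum_{e\in H}\alpha^{-|e|}\Pr_Z[\mathrm{first}(Z)=e]\le\alpha^{-k}.
\]
Now give each $e\in H$ an independent exponential time whose rate is its weight, and order $H$ by these times. For fixed $Z$, let $\pi_r$ be the probability over the order that $r$ lies in a useful set. Then
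\begin{equation}\label{eq:pi}
\E\Big[\sum_{r\in R}\pi_r\Big]\le k\alpha^{-k}.
\end{equation}

We claim that in every state $s$ in which $Z$ is \off,
\begin{equation}\label{eq:pointwise}
P_{r,A}(s)\le\pi_r\cdot\big(P_{r,A}(s)+u_A(s)\big).
\end{equation}
We may assume $P_{r,A}(s)>0$, so that $A$ is \off\ and $r$ is \on. Let $Y$ consist of $r$ and the \off\ agents of $R$. The members of $H$ inside $Y$ weigh $P_{r,A}(s)+u_A(s)$ in total, and those that contain $r$ weigh $P_{r,A}(s)$. Thus $e=\mathrm{first}(Y)$ contains $r$ with probability $P_{r,A}(s)/(P_{r,A}(s)+u_A(s))$. This $e$ is useful, because $Z\cup e\subseteq Y$. The claim follows.

The number $\pi_r$ does not depend on $s$, so we can average \eqref{eq:pointwise} over $\mu$. With $x=\E_\mu[P_{r,A}]$, Lemma~\ref{lem:uncovered} gives $x\le\pi_r(x+c_{\max})$. Hence
\[
\trunc{x}\le\frac{2c_{\max}\,x}{x+c_{\max}}\le2c_{\max}\pi_r.
\]
Sum over $r$ and apply \eqref{eq:pi}.
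\end{proof}

\begin{lemma}\label{lem:top}
In bounded games,
\[
\E\Big[\sum_{r\in R}\Big\langle\sum_{|A|=k-1}\E_\mu[P_{r,A}]\Big\rangle\Big]=O(\ell^{k/2}).
\]
\end{lemma}
\begin{proof}
Assume $\ell\ge1$. In this proof $A$ ranges over the subsets of $L$ of size $k-1$. Call $r\in R$ a \emph{neighbor} of $A$, written $r\sim A$, if $A\cup\{r\}\in\F$. Let $d_A$ be the number of neighbors of $A$. Let $X=X(s)$ be the set of \off\ agents of $L$. Then $P_{r,A}\le w_{\max}\mathbf 1\{r\sim A,\ A\subseteq X\}$. By Lemma~\ref{lem:uncovered},
\begin{equation}\label{eq:K}
\E_\mu\big|\{(r,A):r\in Z,\ r\sim A,\ A\subseteq X\}\big|\le K,\qquad\text{where }K=c(L)/w_{\min}=O(\ell).
\end{equation}

Generate $Z$ as $Z_1\cup Z_2$, where $Z_1$ and $Z_2$ are independent and each contains every agent of $R$ independently with probability $\beta=1-\sqrt{1-\alpha}$. Call $A$ \emph{poor} if fewer than $\beta d_A/2$ of its neighbors lie in $Z_1$. By \eqref{eq:K}, the traces that are not poor contribute at most
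\[
w_{\max}\sum_{A\text{ not poor}}d_A\cdot\mu(A\subseteq X)\le2w_{\max}K/\beta=O(\ell).
\]
For the poor traces, the Chernoff bound gives
\begin{equation}\label{eq:poor}
\E\Big[\sum_{A\text{ poor}}d_A\Big]\le\sum_Ad_A\,e^{-\beta d_A/8}\le\frac8\beta\,\ell^{k-1}.
\end{equation}
For $Y\subseteq L$, let $f_r(Y)$ be the number of poor $A\subseteq Y$ with $r\sim A$. It remains to bound the expectation of $\sum_r\trunc{w_{\max}\E_\mu[f_r(X)]}$.

Put $\tau=\ell^{k/2-1}$. Since $\sum_rf_r(L)=\sum_{A\text{ poor}}d_A$, the expected number of agents with $f_r(L)>\tau$ is $O(\ell^{k/2})$ by \eqref{eq:poor}. Each of them contributes at most $c_{\max}$. Let $R'$ be the set of the other agents of $R$. Condition on $Z_1$, which determines $R'$ and the functions $f_r$, and define
\[
G(Y)=\frac\beta2\sum_{r\in R'}f_r(Y)-\sum_{r\in R'\cap Z_2}f_r(Y).
\]
For $0\le x\le1$ we have $1-\beta+\beta e^{-x}\le e^{-\beta x/2}$. Applying this with $x=f_r(Y)/\tau$ for each $r\in R'$ shows that $\E_{Z_2}[e^{G(Y)/\tau}]\le1$. There are $2^\ell$ choices of $Y$, so Jensen's inequality gives $\E_{Z_2}[\max_YG(Y)]\le\tau\ell\ln2$. Finally, by \eqref{eq:K},
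\[
\sum_{r\in R'}\E_\mu[f_r(X)]\le\frac2\beta\Big(K+\max_YG(Y)\Big).
\]
The right side has expectation $O(\ell+\tau\ell)=O(\ell^{k/2})$.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:three}}
Sets of size three leave no room for a pool agent. Instead we let a whole block of hubs be \off\ together. Put $p=1-\alpha$, and let $t$ be large. Take $t^2$ \emph{left} hubs and $t^2$ \emph{right} hubs, and divide the right hubs into $t$ blocks of size $t$. For each left hub $x$ and block $J$, add a reserve agent $r_{x,J}$ and the sets $\{x,z,r_{x,J}\}$ for $z\in J$, each of weight $4/p^2$. Give each hub $h$ its own \emph{partner} $h'$ and the set $\{h,h'\}$ of weight $3$. Partners have cost $2$, and all other agents have cost $1$.

A hub and its partner together pay at least $1$, with equality only if the hub is \on\ and the partner is \off. So the unique optimum has exactly the hubs \on, and $OPT=2t^2$. Advertise this state.

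Call a hub \emph{free} if it and its partner are non-receptive. Call $r_{x,J}$ \emph{live} if she is non-receptive and $x$ is free. By Chernoff bounds, with probability $1-o(1)$ every block has at least $p^2t/2$ free hubs and there are $\Omega(t^3)$ live agents. In that case define $\mu$ as follows. Choose a block $J$ uniformly at random. The \off\ hubs are the free hubs of $J$ and the left hubs $x$ for which $r_{x,J}$ is live. A partner is \on\ exactly when its hub is \off. A reserve agent is \on\ exactly when she is live.

All receptive agents play their advice. All sets are covered, so \eqref{eq:off} holds. An \on\ hub or partner has demand at least $3$. A live reserve agent is always \on\ and has expected demand at least $\frac1t\cdot\frac{p^2t}2\cdot\frac4{p^2}=2$. So \eqref{eq:on} holds as well. The live agents alone pay $\Omega(t^3)=\Omega(OPT^{3/2})$. \qed

\subsection{Extension to Unbounded Weights}
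The bound for general costs and weights in \cite[Theorem~10]{BKPS} does not involve $w_{\max}$. For unit costs and weights at least $1$, it reads $O(\Delta_2)\cdot\cost(s^{ad})^2$. We now show that this bound remains valid under learning, and that it is then exact for the cost during the campaign.

\begin{theorem}\label{thm:weights}
Fix $k\ge3$ and $\alpha\in(0,1)$.
\begin{itemize}
\item[(i)] Suppose that $F_{\max}\le k$, costs lie between positive constants, and weights are arbitrary. For every $s^{ad}$ of cost $C$ and every execution, $\E[\cost(s')]$ and $\E[\cost(s'')]$ are
\[
O\big(C+\min\{\Delta_2C^2,\ C^{k-1}\}\big).
\]
\item[(ii)] There are games with $F_{\max}=k$, unit costs, weights at least $1$, $OPT\to\infty$ and $\Delta_2=\Theta(OPT^{k-3})$ in which every $s^{ad}$ has an execution with
\[
\E[\cost(s')]=\Omega(OPT^{k-1})=\Omega(\Delta_2\cdot OPT^2).
\]
For $k=3$ these games have $\Delta_2=1$.
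\end{itemize}
\end{theorem}
\begin{proof}
Neither \eqref{eq:master} nor Lemma~\ref{lem:trace} uses a bound on the weights. There are $O(\ell^{k-1})$ nonempty traces of size at most $k-1$. There are also at most $\ell+\Delta_2\binom\ell2$ of them, because at most $\Delta_2\binom\ell2$ sets contain two agents of $L$. Since $\ell=O(C)$, part (i) follows.

For (ii), put $j=k-1$ and $N=m^j$. Take one bank $U$ with $j$ layers of $m$ hubs, and a reserve agent $r_a$ for each $a\in[m]^j$. The sets are the pairs of hubs within a layer and the sets $U(a)\cup\{r_a\}$. All have weight $2N$. Then $j(m-1)\le OPT\le jm$ and $\Delta_2=m^{j-2}$.

Call $a$ live if all of $U(a)\cup\{r_a\}$ is non-receptive. By Chernoff bounds, applied first to the layers and then to the reserve agents, there are $\Omega(N)$ live addresses with probability $1-o(1)$. As in \eqref{eq:prob}, with constant probability this holds and no layer has exactly one pinned hub. If a layer has two pinned hubs, they form an uncovered set, and $\cost(s')\ge2N$.

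Otherwise no hub is pinned. Choose a live $a^*$ uniformly at random, and let the \off\ hubs be those of $U(a^*)$. Let a non-receptive $r_a$ be \on\ exactly when $a$ is live. All sets are covered, every \on\ hub has demand at least $2N$, and every $r_a$ with $a$ live has expected demand at least $2$. This is a correlated equilibrium of cost $\Omega(N)$.
\end{proof}

\section{Extension to Packing Games}
The packing games of \cite{BKPS} are obtained by exchanging the names of the two actions. An \off\ agent pays $c_i$, and an \on\ agent pays for each of her sets that is entirely \on. The exchange preserves social cost, correlated equilibria and best responses. All of our upper and lower bounds therefore hold for the social cost of packing games, under the same assumptions.

\section{Conclusions}
For constant set size $k$ and bounded costs and weights, advertising to no-regret learners gives an expected cost that depends only on the cost of the advice. The dependence is linear for vertex cover games. For $k\ge4$ its exponent is exactly $k-2$ in the worst case, and choosing the advice carefully does not lower it. The best guaranteed ratio, $\Theta(n^{1-1/(k-2)})$, approaches the Price of Anarchy as $k$ grows.

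Two questions remain open. For $k=3$ and bounded weights, our lower bound concerns the cost during the campaign when the optimum is advertised. We do not know whether other advice avoids a polynomial loss there. Also, our lower bound on the final equilibrium chooses the order of best responses in Phase~2, and we do not know whether it persists when that order is random.

\appendix
\section{Proof of Proposition \ref{prop:typical}}\label{app}
Part (a) is a Chernoff bound. Part (b) holds if every layer of $W$ has a non-receptive hub with index above $m/2$. This fails with probability at most $j\alpha^{m/2}$.

For (c), let $I_t$ be the set of indices $i$ such that hub $i$ of layer $t$ is non-receptive in both $U$ and $V$. With probability $1-e^{-\Omega(m)}$, we have $|I_t|\ge p^2m/2$ for all $t$. Condition on such sets $I_1,\dots,I_j$. The addresses in $I_1\times\dots\times I_j$ are now live independently with probability $p$, and no other address is live.

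Call the elements of $I_1\times\dots\times I_{j-1}$ \emph{prefixes}. By Chernoff and union bounds, the following holds with probability $1-m^{2j}e^{-\Omega(m)}$. For any two prefixes $u,u'$, equal or not, there are at least $p^4m/4$ indices $i$ such that $(u,i)$ and $(u',i)$ are both live. In particular, the number of live addresses is at least
\[
(p^2m/2)^{j-1}\cdot p^4m/4=(p^2/2)^{j+1}N\ge4M.
\]

List the prefixes as $u_1,\dots,u_T$ so that consecutive ones differ in one coordinate. Such a list exists by induction on the number of coordinates: for successive values of the new coordinate, traverse the previous list alternately forwards and backwards. For $t=1,\dots,T-1$, choose $i_t$ so that $(u_t,i_t)$ and $(u_{t+1},i_t)$ are live, with $i_t\ne i_{t-1}$ when $t>1$. This is possible because $p^4m/4\ge2$.

Now list the live addresses prefix by prefix. Among those with prefix $u_t$, begin at $(u_t,i_{t-1})$ if $t>1$, end at $(u_t,i_t)$ if $t<T$, and order the rest arbitrarily. Consecutive addresses differ in exactly one coordinate, as required. \qed

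\end{document}
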